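# First-order dominance: the number of transfer patterns and its growth with the number of attributes

Claude

*Autonomous unpublished manuscript*

**Abstract** First-order dominance between two distributions on a grid of $n$ outcomes can be certified by at most $n-1$ diminishing transfers in which no outcome both sends and receives. We ask how many different patterns of such transfers are needed to certify all dominance relations. The answer is exactly $\binom{2n-2}{n-1}\pi$, where $\pi$ is the probability that one uniformly random distribution dominates another, independent one. In the bivariate case the direct algorithm of Range and Østerdal attains this minimum. We determine $\log(1/\pi)$ asymptotically, with an explicit constant, when the attributes have equally many levels and their number $m$ tends to infinity. For binary attributes it is $(1+o(1))2^m/(4m)$. We also determine $\log(1/\pi)$ up to absolute constant factors for every grid, whatever its dimension and shape.

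**Keywords** Multivariate first-order dominance · Diminishing transfers · Transportation problem · Root polytope · Random matching

**Mathematics Subject Classification** 60E15 · 90C08 · 52B20 · 60C05

## 1 Introduction

First-order dominance is the basic ordinal criterion for comparing multivariate distributions (e.g., [19]). In welfare economics it is applied to populations described by several discrete indicators, often binary ones (e.g., [1]). A dominance relation has a certificate that is easy to interpret: a list of transfers of probability mass, each from a better to a worse outcome, that turns one distribution into the other.

Range and Østerdal [16] treat the search for this certificate as a transportation problem. They show that at most $n-1$ transfers are needed on $n$ outcomes, with no outcome both sending and receiving, and they give two algorithms for the bivariate case. Once the *pattern* of such a certificate is known, that is, which outcome sends to which, the amounts follow from linear equations. The combinatorial work therefore lies in choosing the pattern. In this paper we ask how many patterns an algorithm must be able to choose from.

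We first give an exact answer. The minimum number of patterns is $\binom{2n-2}{n-1}$ times the probability $\pi$ of dominance between two random distributions. It is also the number of dominance relations between subsets of the non-extreme outcomes. The direct algorithm of [16] attains this minimum. The indirect algorithm attains the corresponding bivariate minimum when outcomes may pass mass on.

Our main results concern the size of the answer. When there are many attributes and none has disproportionately many levels, we obtain the asymptotic value of $\log(1/\pi)$, including its constant. For arbitrary grids we obtain a single formula, valid up to factors that depend neither on the number of attributes nor on their numbers of levels.

For one attribute, Fried [7] shows that $\pi=1/n$, and Gelfand et al. [8] show that the corresponding trees are counted by the Catalan numbers. Our exact counts connect these two facts and extend them to grids. They rest on the theory of root polytopes, in particular on Postnikov [15] and Ohsugi and Tsuchiya [14]; see also [4,10].

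Two other lines of work are related to the estimates. Christo and Michelen [3] estimate the probability of comparability in the Bruhat order, which involves only two-dimensional orthants. Like them, we use dyadic boxes. Han et al. [9] bound the statistical dimension of the cone of non-decreasing functions up to logarithmic factors, for fixed dimension and equal sides. We are not aware of published estimates of $\pi$ for more than one attribute.

Section 2 fixes the notation. Section 3 contains the exact counts and Sect. 4 the estimates. Section 5 lists open questions. The proofs are collected in the appendix.

## 2 Notation and definitions

Write $[a]=\{1,\dots,a\}$. The outcome set is the grid $X=[n_1]\times\dots\times[n_m]$ with the coordinatewise order, where $n_1\ge\dots\ge n_m\ge2$ and $n=|X|$. Auxiliary grids may have sides of length one. A set $Y\subseteq X$ is (lower) *comprehensive* if $x\in Y$ and $y\le x$ imply $y\in Y$. For $s\in\mathbb R^X$ let $s(Y)=\sum_{x\in Y}s(x)$, and put

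$$H=\{s: s(X)=0\},\qquad \mathcal D=\{s\in H: s(Y)\le0\text{ for all comprehensive }Y\}.$$

A probability mass function $f$ *dominates* $g$ if $f-g\in\mathcal D$. The cone $\mathcal D$ is generated by the diminishing transfers $\mathbf 1_x-\mathbf 1_y$ with $y<x$ (see [16]).

A *pattern* is a set of at most $n-1$ arcs $x\to y$ with $y<x$. It is *direct* if no outcome is both a sender and a receiver. Its *cone* is generated by the vectors $\mathbf 1_x-\mathbf 1_y$ of its arcs, and it *certifies* $(f,g)$ if this cone contains $f-g$.

Let $\tau(X)$ be the least number of direct patterns that together certify all pairs in which $f$ dominates $g$. Let $\tau'(X)$ be the same minimum over all patterns.

*Example 1* Let $X=[2]^2$, with least outcome $0$, greatest outcome $1$, and middle outcomes $a,b$. One direct pattern is needed for each sign combination of $f-g$ at $a$ and $b$:

$$\{1\to0,\,1\to a,\,1\to b\},\quad\{1\to0,\,a\to0,\,1\to b\},$$
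$$\{1\to0,\,1\to a,\,b\to0\},\quad\{1\to0,\,a\to0,\,b\to0\}.$$

If $a$ may pass mass on, then $\{1\to a,\,a\to0,\,b\to0\}$ and $\{1\to a,\,a\to0,\,1\to b\}$ suffice.

A *random pair* consists of independent $f$ and $g$, each uniform on the probability simplex. Let $\pi(X)$ be the probability that $f$ dominates $g$, and put $\Lambda(X)=\log(1/\pi(X))$. We describe the shape of $X$ by

$$\sigma_k=\Big(1+\sum_{j\ge k}(n_j^2-1)\Big)^{1/2},\qquad k=1,2,\dots,$$

where $n_j=1$ for $j>m$. The *rank* of $x$ is $r(x)=\sum_j(x_j-\frac{n_j+1}2)$. For a uniform outcome it has mean zero and variance $V=(\sigma_1^2-1)/12$.

The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

## 3 Exact counts

### 3.1 Relation to the probability of dominance

We begin by observing that all useful direct patterns are equally useful.

**Lemma 1** *A direct pattern certifies a random pair with probability $\binom{2n-2}{n-1}^{-1}$ if its arcs form a spanning tree on $X$, and with probability zero otherwise.*

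Thus a family of direct trees that covers $\mathcal D$ is as small as possible when its cones do not overlap. We show that such a family exists and count its members.

Let $X^\circ$ be $X$ without its least and greatest outcomes. Say that a set $A$ *dominates* a set $B$ if there is a bijection $\phi:A\to B$ with $\phi(x)\le x$ for all $x\in A$. By Hall's theorem this is equivalent to $\mathbf 1_A-\mathbf 1_B\in\mathcal D$.

**Theorem 1** *For every grid $X$,*

$$\tau(X)=\binom{2n-2}{n-1}\pi(X)=\big|\{(A,B):A,B\subseteq X^\circ,\ A\text{ dominates }B\}\big|.$$

Table 1 gives some values obtained from the last expression.

**Table 1** Numbers of direct patterns and probabilities of dominance

| $X$ | $[n]$ | $[2]^2$ | $[3]\times[2]$ | $[2]^3$ |
|---|---|---|---|---|
| $\tau(X)$ | $\frac1n\binom{2n-2}{n-1}$ | 4 | 29 | 197 |
| $\pi(X)$ | $1/n$ | $1/5$ | $29/252$ | $197/3432$ |

### 3.2 The two algorithms for the bivariate case

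Algorithm 1 of [16] visits the sender–receiver pairs in a fixed order and transfers as much as possible at each pair. Algorithm 2 of [16] starts from $s=f-g$ and $u_{i,n_2+1}=e_{0j}=0$ and computes

$$t_{ij}=u_{i,j+1}-e_{i-1,j}+s_{ij},\qquad u_{ij}=t_{ij}^+,\qquad e_{ij}=t_{ij}^-.\tag{1}$$

We read $u_{ij}$ as a transfer from $(i,j)$ to $(i,j-1)$, and $e_{ij}$ as a transfer from $(i+1,j)$ to $(i,j)$. With this reading, each algorithm is optimal in its class.

**Theorem 2** *Let $m=2$, and consider all pairs in which $f$ dominates $g$.*

1. *Algorithm 1 produces exactly $\tau(X)$ different patterns with $n-1$ arcs.*
2. *Algorithm 2 produces exactly $\tau'(X)$ different patterns with $n-1$ arcs, and $\tau'(X)=2^{(n_1-1)(n_2-1)}$.*

*In each case these patterns together certify all the pairs.*

## 4 Growth of the number of patterns

By Theorem 1, $\tau(X)=\binom{2n-2}{n-1}e^{-\Lambda(X)}$, so it remains to estimate $\Lambda(X)$.

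### 4.1 A discrete model

Theorem 1 lets us replace random distributions by random sets. Let $\alpha(x),\beta(x)$, $x\in X$, be independent fair bits, and let $q(X)=\mathbb P(\alpha-\beta\in\mathcal D)$. We measure the failure of dominance by

$$\Delta(s)=\max\{s(Y)-s(X\setminus Y):Y\text{ comprehensive}\}.$$

This quantity is non-negative and vanishes exactly on $\mathcal D$.

**Lemma 2** *We have $\pi(X)\le8\sqrt n\,q(X)$ and $\log(1/q(X))\le5\Lambda(X)$. Moreover, for every integer $k\ge0$,*

$$\mathbb P(\Delta(\alpha-\beta)\le k)\le\pi(X)\sum_{i\le k+8}\binom{2n}i.\tag{2}$$

By (2), approximate dominance is enough for lower bounds on $\pi$. An upper bound comes from the fact that every diminishing transfer lowers the rank by at least one.

**Lemma 3** *Every $s\in\mathcal D$ satisfies $\langle r,s\rangle\ge\frac12\|s\|_1$. Consequently,*

$$\log\frac1{q(X)}\ge\frac n{16(\sqrt V+1/2)^2}.$$

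### 4.2 Many attributes

Dominance imposes one inequality for each comprehensive set. Nevertheless, when there are many attributes of similar size, the single inequality in Lemma 3 determines $\Lambda$ to leading order.

**Theorem 3** *There are absolute constants $\varepsilon_0,C>0$ such that every grid with $\varepsilon:=n_1/\sigma_1\le\varepsilon_0$ satisfies*

$$(1-C\varepsilon)\frac{3n}{4\sigma_1^2}\le\Lambda(X)\le(1+C\varepsilon)\frac{3n}{4\sigma_1^2}.$$

*In particular, as $m\to\infty$, uniformly in $N\ge2$,*

$$\Lambda([N]^m)=\big(1+O(m^{-1/2})\big)\frac{3N^m}{4m(N^2-1)}.$$

For the upper bound on $\Lambda$, we bias the bits in proportion to the rank. Under this bias almost all mass can be moved by transfers between neighboring outcomes. The remainder is absorbed inside six-dimensional subgrids by a second bias, whose cost is of lower order.

### 4.3 Arbitrary outcome sets

If one or two attributes are much finer than the rest, additional logarithmic factors appear. The next theorem covers all cases.

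**Theorem 4** *For every grid, with absolute constants,*

$$\Lambda(X)\asymp\frac n{\sigma_1\sigma_2}\,\log\frac{2\sigma_1}{\sigma_3}\,\Big(\log\frac{2\sigma_2}{\sigma_3}\Big)^{5/2}.$$

For example:

- For $[N]^m$, the order is $N^{m-2}/m$, simultaneously for all $m\ge3$ and $N\ge2$.
- For $k\ge1$ binary indicators and one attribute with $N\ge2\sqrt k$ levels, it is $2^kk^{-1/2}\log(N/\sqrt k)$.
- For two attributes, it is $\log n_1\,(\log n_2)^{5/2}$.

## 5 Final remarks

An algorithm that selects its pattern by yes-or-no tests needs, in the worst case, at least as many tests as the binary logarithm of the number of patterns. By Theorems 1 and 4, selecting a direct pattern takes at least $(2-o(1))n$ tests on every grid. If mass may be passed on, the bivariate bound is $(n_1-1)(n_2-1)$. This is exactly the number of signs in (1) that determine the pattern of Algorithm 2.

We have not determined $\tau'(X)$ for $m\ge3$. Nor have we found the leading constant of $\Lambda(X)$ for a fixed number $m\ge2$ of attributes.

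## A Proofs

The proofs follow the order of the statements, with auxiliary lemmas inserted where they are first needed.

We use the bounded differences inequality [13]. If $\Phi$ is a function of independent variables, and changing the $i$th variable changes $\Phi$ by at most $c_i$, then

$$\mathbb Ee^{\lambda(\Phi-\mathbb E\Phi)}\le\exp\Big(\lambda^2\sum_i c_i^2/8\Big).$$

Each tail at distance $t$ from the mean then has probability at most $\exp(-2t^2/\sum_i c_i^2)$.

*Proof of Lemma 1* Equip $H$ with Lebesgue measure in any $n-1$ of the coordinates, and put $\nu(E)=\int_Ee^{-\|s\|_1/2}\,ds$.

Given $s=f-g$, the possible $g$ are those with $g\ge s^-$ and $g(X)=1$. They form a copy of the simplex scaled by $1-\|s\|_1/2$. Hence the density of $f-g$ depends only on $\|s\|_1$. All densities with this property assign the same probability to a given cone $E$, so

$$\mathbb P(f-g\in E)=\nu(E)/\nu(H).\tag{3}$$

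The part of $H$ in an orthant with $k$ positive coordinates, $0<k<n$, has measure

$$\int_0^\infty e^{-t}\frac{t^{k-1}}{(k-1)!}\frac{t^{n-k-1}}{(n-k-1)!}\,dt=\binom{n-2}{k-1}.$$

Thus $\nu(H)=\sum_k\binom nk\binom{n-2}{k-1}=\binom{2n-2}{n-1}$, the difference body constant of Rogers and Shephard [18].

If a pattern is not a spanning tree, its cone has dimension less than $n-1$. If it is a spanning tree, the map from the transferred amounts $z$ to $s$ is unimodular. If it is also direct, then $\|s\|_1/2=\sum z_{xy}$, so its cone has $\nu$-measure one. □

*Proof of Theorem 1* Lemma 1 gives $\tau(X)\ge\nu(\mathcal D)=\binom{2n-2}{n-1}\pi(X)$.

A *plan* for $s\in\mathcal D$ is a vector $z\ge0$, indexed by the pairs $y<x$ with $s(x)>0>s(y)$, such that $s=\sum z_{xy}(\mathbf 1_x-\mathbf 1_y)$. The plans form a non-empty polytope [16, Lemma 1]. Fix a linear order on all pairs, and select for each $s$ the lexicographically largest plan. It is a vertex, so its support is a forest.

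Let $\mathcal T$ be the set of spanning trees that arise as supports of selected plans. Their cones cover $\mathcal D$ outside a null set. They therefore cover all of $\mathcal D$, because they are closed and $\mathcal D$ is the closure of its interior in $H$.

Suppose that a selected plan $z$ has support $T\in\mathcal T$. Let $z'$ be any positive vector on $T$. It is a plan for some $s'$ with the same signs as $s$. If $s'$ had a lexicographically larger plan $z''$, then $z+\theta(z''-z')$ would be a larger plan for $s$ for small $\theta>0$. Thus $z'$ is the selected plan for $s'$. The cones of $\mathcal T$ therefore have disjoint interiors, and $|\mathcal T|=\nu(\mathcal D)$. This proves the first equality.

For the second equality we use the following consequence of [15, Sect. 12] and [14, Proposition 3.4]. Let $G$ be a bipartite graph with sides $P,R$. Form $\hat G$ by adding two adjacent vertices, one joined to all of $P$ and the other to all of $R$. The root polytope of $\hat G$ is the convex hull of the vectors $\mathbf 1_x-\mathbf 1_y$ of its edges, all oriented from one side to the other. Normalize volume so that the simplex of a spanning tree has volume one. Then the volume of the root polytope equals the number of vertex sets of matchings in $G$, including the empty set.

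Split $\mathcal D$ by the signs on $X^\circ$, that is, according to the partitions $X^\circ=P\cup R$. Let $G$ join $x\in P$ to $y\in R$ when $y<x$. The corresponding part of $\mathcal D$ is the cone over the root polytope of $\hat G$, with the two extreme outcomes as the added vertices. Its $\nu$-measure is the normalized volume of that polytope.

Hence $\nu(\mathcal D)$ counts the triples $(P,A',B')$ in which $A'\subseteq P$ dominates $B'\subseteq X^\circ\setminus P$. Setting $A=P$ and $B=(P\setminus A')\cup B'$ gives $\mathbf 1_A-\mathbf 1_B=\mathbf 1_{A'}-\mathbf 1_{B'}$. This is a bijection onto the pairs in the theorem. □

*Proof of Theorem 2* Under dominance, Algorithm 1 ends with a plan [16, Lemma 3]. It gives each pair the largest amount compatible with the earlier pairs, so this plan is lexicographically largest for its order. Part 1 now follows from the preceding proof.

For part 2, write (1) as

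$$s_{ij}=u_{ij}+e_{i-1,j}-u_{i,j+1}-e_{ij}.$$

Under dominance all $u_{i1}$ vanish [16, Lemma 5]. Summing over $X$ shows that all $e_{n_1j}$ vanish too. Hence the transfers of Sect. 3.2 stay in $X$ and add up to $s$.

Since $u_{ij}e_{ij}=0$, these transfers lie in a pattern that assigns to each $(i,j)\ne(n_1,1)$ either its $u$-arc or its $e$-arc. There is a choice exactly when $i<n_1$ and $j>1$, which gives $2^{(n_1-1)(n_2-1)}$ patterns. Each is a spanning tree, because it joins every outcome other than $(n_1,1)$ to a neighbor closer to $(n_1,1)$.

If $s$ is generated by positive amounts on one of these trees, induction along the recursion shows that (1) returns those amounts. Thus all the trees occur, and their cones have disjoint interiors.

Now use the measure $e^{-\langle r,s\rangle}ds$ on $\mathcal D$. The cone of any spanning tree pattern has measure $\prod_{x\to y}(r(x)-r(y))^{-1}\le1$, with equality for the trees above. The cones of other patterns are null. Hence $\mathcal D$ has measure $2^{(n_1-1)(n_2-1)}$, and no smaller family covers it. □

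*Proof of Lemma 2* Theorem 1 gives $\tau(X)\le4^nq(X)$. Together with $\binom{2n-2}{n-1}\ge4^n/(8\sqrt n)$, this proves the first inequality.

Dominance on $X$ implies dominance on any linear extension of $X$, so $\pi(X)\le1/n$ by [7]. Hence $\log(8\sqrt n)\le4\log n\le4\Lambda(X)$, and the second inequality follows.

Write $\alpha=\mathbf 1_A$ and $\beta=\mathbf 1_B$. By the deficiency form of Hall's theorem, a largest downward matching from $A$ to $B$ leaves $\Delta(\alpha-\beta)$ elements of $A$ and $B$ unmatched. Delete these elements, and also the at most four matched pairs that involve an extreme outcome. What remains is a pair counted by $\tau(X)$. If $\Delta(\alpha-\beta)\le k$, we have changed at most $k+8$ of the $2n$ bits. Since $4^{-n}\tau(X)\le\pi(X)$, this proves (2). □

*Proof of Lemma 3* The function $\Phi(s)=\langle r,s\rangle-\frac12\|s\|_1$ is superadditive, positively homogeneous, and non-negative on the generators of $\mathcal D$. It is therefore non-negative on $\mathcal D$.

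We have $\mathbb E\Phi(\alpha-\beta)=-n/4$. A bit at $x$ changes $\Phi$ by at most $|r(x)|+\frac12$, and the squares of these bounds sum to at most $2n(\sqrt V+\frac12)^2$. The bounded differences inequality gives the result. □

We now prepare the proof of Theorem 3. For a box $B$, let $M(\xi,B)$ be the maximum of $\xi(Y)$ over the comprehensive subsets $Y$ of $B$.

Let $S=[a_1]\times\dots\times[a_d]$ with $d\le6$. Let $x^*$ be the reflected outcome, $x_j^*=a_j+1-x_j$, and put $\xi^*(x)=-\xi(x^*)$. For integer vectors $\mathbf k\ge0$ with $2^{k_j}\le a_j$ for all $j$, define

$$B_{\mathbf k}=S\cap\prod_j[2^{k_j},2^{k_j+1}),\qquad v_{\mathbf k}=2^{k_1+\dots+k_d},$$
$$M_{\mathbf k}(\xi)=\max\{M(\xi,B_{\mathbf k}),\,M(\xi^*,B_{\mathbf k})\}.$$

**Lemma A1** *For any numbers $b_{\mathbf k}\ge0$ there is $u\in\mathbb R^S$ with $u(S)=0$ and $\|u\|_p^p\le C\sum_{\mathbf k}b_{\mathbf k}^pv_{\mathbf k}^{1-p}$ for $p=2,3$, such that every $\xi\in\mathbb R^S$ satisfies*

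$$\Delta(\xi+u)\le|\xi(S)|+2\sum_{\mathbf k}(M_{\mathbf k}(\xi)-b_{\mathbf k})^+.$$

*Proof of Lemma A1* Denote the last sum by $E$. The boxes $B'_{\mathbf k}=S\cap\prod_j(2^{k_j-1},2^{k_j}]$ are disjoint, and $|B'_{\mathbf k}|\ge2^{-d}v_{\mathbf k}$. Let $w\in\mathbb R^S$ spread the mass $b_{\mathbf k}$ evenly over $B'_{\mathbf k}$ for each $\mathbf k$. A comprehensive set $Y$ that meets $B_{\mathbf k}$ contains $B'_{\mathbf k}$. Therefore both $\xi(Y)$ and $\xi^*(Y)$ are at most $w(Y)+E$.

Writing $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, put

$$u'=\sum_xw(x)(\mathbf 1_{x\vee x^*}-\mathbf 1_x),\qquad u=u'+(u')^*.$$

Both summands of $u$ are sums of diminishing transfers, and $u^*=u$. The norm bounds hold because $x\mapsto x\vee x^*$ is at most $2^d$-to-one.

Call a comprehensive set $Y$ *small* if it contains no point $x\vee x^*$. In that case $u(Y)\le u'(Y)=-w(Y)$, so $(\xi+u)(Y)\le E$.

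If $Y$ is not small, it contains every point $x\wedge x^*$. Then $Y'=\{x^*:x\notin Y\}$ is comprehensive and small, and

$$-(\xi+u)(S\setminus Y)=(\xi^*+u)(Y')\le E.$$

In both cases $(\xi+u)(Y)-(\xi+u)(S\setminus Y)\le2E+|\xi(S)|$. □

Call a random vector $\xi$ *tame* if $\mathbb Ee^{\lambda\xi(A)}\le e^{\lambda^2|A|}$ for all sets $A$ and all $|\lambda|\le1$. Its coordinates need not be independent. The next lemma is a form of the classical chaining bound for lower layers (cf. [6]).

**Lemma A2** *Let $3\le d\le6$, let $B$ be a $d$-dimensional box whose sides are powers of two, and let $\xi$ be tame. Then*

$$\big\|(M(\xi,B)-C|B|^{1-1/d})^+\big\|_{L^2}\le C|B|^{1/2}.$$

*Proof of Lemma A2* Let $I=\lfloor d^{-1}\log_2|B|\rfloor$. At level $i=0,\dots,I$, split each side $a_j$ into $\min\{2^i,a_j\}$ equal intervals. The resulting array of cells has at most $4^{2^{i(d-1)}}$ comprehensive subsets, because it has at most $2^{i(d-2)}$ planar sections, each with at most $4^{2^i}$ possibilities.

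A comprehensive set $Y$ *cuts* a cell if it meets the cell without containing it. Consider the lines of cells with direction $\sum_{j:a_j>2^i}\mathbf e_j$, where the $\mathbf e_j$ are unit vectors. Each line has at most one cut cell, so at most a fraction $d2^{-i}$ of the cells are cut. (If the sum is empty, no cell is cut.)

Let $Y_i$ be the union of the level-$i$ cells contained in $Y$, and put $Y_{-1}=\emptyset$ and $Y_{I+1}=Y$. For $0\le i\le I+1$, the set $A_i=Y_i\setminus Y_{i-1}$ has at most $C2^{-i}|B|$ elements. As $Y$ varies, it takes at most $\exp(C2^{i(d-1)})$ values. To see this for $i=I+1$, first choose the cut cells of level $I$, which form a difference of two comprehensive sets of cells. Then choose a subset of their at most $C2^{I(d-1)}$ points.

Apply a union bound with $\lambda_i=2^{(i-1)d/2}|B|^{-1/2}\le1$. It gives

$$\max_Y\xi(A_i)\le C2^{i(d/2-1)}|B|^{1/2}+W_i/\lambda_i,$$

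where $W_i\ge0$ and $\mathbb P(W_i>t)\le e^{-t}$. The deterministic terms sum to at most $C|B|^{1-1/d}$, and $\sum_i\|W_i\|_{L^2}/\lambda_i\le C|B|^{1/2}$. □

**Lemma A3** *Let $K\ge1$ and let $S$ be a six-dimensional grid. There is $u_S:S\to[-1,1]$ with $\|u_S\|_2^2\le C_K|S|^{2/3}$ such that every tame $\xi$ satisfies $\|\Delta(K\xi+u_S)\|_{L^2}\le C_K|S|^{1/2}$. Here $C_K$ depends only on $K$.*

*Proof of Lemma A3* Apply Lemma A1 with $b_{\mathbf k}=CKv_{\mathbf k}^{5/6}$. Summing geometric series gives $\|u\|_2^2\le C_K|S|^{2/3}$ and $\|u\|_3^3\le C_K|S|^{1/2}$.

Apply Lemma A2 to $\xi$ and $\xi^*$ on each $B_{\mathbf k}$, extending them by zero to a box with $v_{\mathbf k}$ points. Since $\mathbb E\xi(S)^2\le2|S|$ and $\sum_{\mathbf k}v_{\mathbf k}^{1/2}\le C|S|^{1/2}$, we obtain $\|\Delta(K\xi+u)\|_{L^2}\le C_K|S|^{1/2}$.

Let $u_S$ be $u$ truncated to $[-1,1]$. Truncation changes $\Delta$ by at most $\|u-u_S\|_1\le\|u\|_3^3$. □

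A chain is *saturated* if its consecutive elements differ by one in rank.

**Lemma A4** *Let $d\le6$. For $k\in[d]$, let $G_k$ be the product of the attributes with index $j\equiv k\pmod d$. Then $X$ has a partition $\mathcal S$ into at most $Cn/(\sigma_1\cdots\sigma_d)$ sets $S_1\times\dots\times S_d$, where each $S_k$ is a saturated chain in $G_k$ with at most $\sigma_k$ elements.*

*Proof of Lemma A4* Since the $n_j$ decrease, the rank variance $V_k$ of $G_k$ satisfies $1+12V_k\ge\sigma_k^2/d$. By [5], $G_k$ can be partitioned into as many saturated chains as there are elements in its largest rank level.

The rank distribution is log-concave, being a convolution of uniform distributions. Its largest probability is therefore at most $2/\sqrt{1+4V_k}$ [2]. Thus there are at most $C|G_k|/\sigma_k$ chains. Cutting them into pieces of at most $\lfloor\sigma_k\rfloor$ elements adds at most $2|G_k|/\sigma_k$ pieces. Take all products of pieces. □

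Each member of $\mathcal S$ is order-isomorphic to a $d$-dimensional grid.

*Proof of Theorem 3* Write $L=\sigma_1$ and assume that $\varepsilon\le1/4$ is small. Then $1/L\le\varepsilon$ and $\sigma_6^2\ge L^2-5n_1^2\ge L^2/2$. Lemma A4 with $d=6$ gives a partition with $|\mathcal S|\le Cn/L^6$. In particular $n\ge cL^6$, and so $\varepsilon n/L^2\ge c\sqrt n$. The lower bound on $\Lambda(X)$ now follows from Lemma 3 and $\pi(X)\le8\sqrt n\,q(X)$. We prove the upper bound in four steps.

*Step 1: a flow between neighbors.* Put $F(x,y)=y_j(n_j-y_j)/(8V)$ if $x=y+\mathbf e_j$, and $F(x,y)=0$ for all other pairs. The outflow and inflow at $x$ are

$$F^+(x)=\sum_j\frac{(x_j-1)(n_j-x_j+1)}{8V},\qquad F^-(x)=\sum_j\frac{x_j(n_j-x_j)}{8V}.$$

The $j$th summands lie in $[0,n_j^2/(32V)]$, and $\sum_{j\le m}n_j^2\le16V$. Hence

$$F^+-F^-=\frac r{4V},\qquad0\le F^\pm\le\frac12,\qquad F(x,y)\le C\varepsilon^2.$$

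For uniform $x$, each of $F^\pm(x)$ has mean $1/4$. Each is a sum of independent terms whose squared ranges add up to at most $C\varepsilon^2$. Therefore $\sum_x|F^\pm(x)-\frac14|^3\le C\varepsilon^3n$.

For $S\in\mathcal S$, let $\delta_S$ be the maximum of $\varepsilon$ and all the numbers $|F^\pm(x)-\frac14|$, $x\in S$. Then $\delta_S\le1/4$. Any two points of $S$ are joined by at most $6L$ steps between neighbors, and one step changes $F^\pm$ by at most $n_1/(8V)$. So $F^\pm$ varies by at most $C\varepsilon$ on $S$, and $\sum_S\delta_S^3|S|\le C\varepsilon^3n$. Hölder's inequality now gives

$$\sum_S\delta_S^2|S|^{2/3}\le\frac{C\varepsilon^2n}{L^2},\qquad\sum_S\delta_S|S|^{1/2}\le\frac{C\varepsilon n}{L^3}.\tag{4}$$

*Step 2: biased bits.* Take $u_S$ from Lemma A3, for an absolute constant $K$ to be fixed in Step 3. On $S$ put

$$h=\frac r{4V}+\delta_Su_S,$$

so that $|h|\le3\delta_S\le3/4$. Under a new law $\mathbb P_h$, let the bits be independent, with $\alpha(x)$ of mean $(1+h(x))/2$ and $\beta(x)$ of mean $(1-h(x))/2$. For $s=\alpha-\beta$, put

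$$\mu^\pm=\mathbb E_hs^\pm=\frac{(1\pm h)^2}4,\qquad\eta^\pm=\frac{s^\pm}{\mu^\pm}.$$

Then $0\le\eta^\pm\le64$, $\mathbb E_h\eta^\pm=1$, and $|\mu^\pm-F^\pm|\le C\delta_S$ on $S$.

Transfer the amount $F(x,y)\eta^+(x)\eta^-(y)$ from each $x$ to each $y$. The part of $s$ not accounted for by these transfers is

$$\rho(x)=\eta^+(x)\Big[\mu^+(x)-\sum_yF(x,y)\eta^-(y)\Big]-\eta^-(x)\Big[\mu^-(x)-\sum_yF(y,x)\eta^+(y)\Big].\tag{5}$$

We have $s-\rho\in\mathcal D$, and $\mathbb E_h\rho=h-r/(4V)=\delta_Su_S$ on $S$.

*Step 3: the remainder is small on each subgrid.* Fix $S\in\mathcal S$ and $A\subseteq S$. A chain has at most one element of each rank. Hence every outcome has at most 12 neighbors in $S$, two for each group of attributes.

Condition on $s|_S$. Then $\rho(A)$ is a constant plus a sum of independent terms, one for each $y\notin S$. The term of $y$ is bounded in absolute value by $C\sum_{x\in A}(F(x,y)+F(y,x))$. This sum has at most 12 non-zero summands, so the squares of the bounds add up to at most

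$$C\sum_{x\in A}\sum_y\big(F(x,y)^2+F(y,x)^2\big)\le C\varepsilon^2|A|.$$

The conditional mean of $\rho(A)$ is obtained from (5) by replacing $\eta^\pm(y)$ with 1 for $y\notin S$. Each bracket then equals $\mu^\pm(x)-F^\pm(x)+O(\varepsilon^2)$, which is $O(\delta_S)$. So the conditional mean depends on at most $13|A|$ coordinates of $s|_S$, and each of them changes it by at most $C\delta_S$.

Apply the bounded differences inequality first conditionally and then to the conditional mean. For all real $\lambda$ this gives

$$\mathbb E_h\exp\big(\lambda(\rho(A)-\mathbb E_h\rho(A))\big)\le\exp(K^2\delta_S^2\lambda^2|A|).$$

We have used only the bound $|u_S|\le1$, so $K\ge1$ is an absolute constant that can be fixed before $u_S$ is chosen. Thus $\rho|_S=\delta_S(K\xi+u_S)$ with $\xi$ tame.

A comprehensive subset of $X$ meets $S$ in a comprehensive subset of $S$. Hence $\Delta(s)\le\Delta(\rho)\le\sum_S\Delta(\rho|_S)$. By Lemma A3 and (4),

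$$\|\Delta(s)\|_{L^2(\mathbb P_h)}\le C\varepsilon n/L^3.$$

Let $k=\lceil\varepsilon nL^{-5/2}\rceil$ and $E=\{\Delta(s)\le k\}$. Then $\mathbb P_h(E)\ge1-C/L\ge1-C\varepsilon$.

*Step 4: removing the bias.* The relative entropy $J$ of $\mathbb P_h$ with respect to the fair law $\mathbb P$ is

$$J=\sum_x\big((1+h)\log(1+h)+(1-h)\log(1-h)\big)\le\|h\|_2^2+\|h\|_4^4.$$

By Lemma A3, (4), and $\sum_xr(x)^4\le3nV^2$,

$$\|h\|_2\le\sqrt{\frac n{16V}}+\frac{C\varepsilon\sqrt n}L,\qquad\|h\|_4^4\le\frac{Cn}{L^4}+\frac{C\varepsilon^2n}{L^2}.$$

Since $16V=\frac43(L^2-1)$, we get $J\le(1+C\varepsilon)\,3n/(4L^2)$.

The entropy inequality $\mathbb P_h(E)\log(1/\mathbb P(E))\le J+\log2$ gives a bound of the same form for $\log(1/\mathbb P(E))$. Finally, by (2),

$$\Lambda(X)\le\log\frac1{\mathbb P(E)}+(k+8)\log\frac{2en}{k+8}.$$

The last term is at most $C\varepsilon nL^{-5/2}\log L\le C\varepsilon n/L^2$. □

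For Theorem 4 we need the up-right matching theorem. Its lower bound is due to Shor [20], and its upper bound to Leighton and Shor [12] and Rhee and Talagrand [17]. In the dual form given by Hall's theorem, it reads as follows.

> Give independent fair signs to $k\ge1$ independent uniform points in the unit square. The expected maximum, over comprehensive subsets of the square, of the sum of the signs in the subset is $\asymp\sqrt k\log^{3/4}(2k)$.

We transfer this theorem to boxes. A *Laplace* variable has density $\frac12e^{-|t|}$.

**Lemma A5** *Let $a_1\ge a_2\ge a_3\ge1$ be powers of two, let $\alpha,\beta$ consist of independent fair bits, and let $\xi$ have independent Laplace coordinates. Then*

$$\mathbb EM(\alpha-\beta,[a_1]\times[a_2])\ge c\sqrt{a_1a_2}\,\log^{3/4}(2a_2),\tag{6}$$
$$\|M(\xi,[a_1]\times[a_2]\times[a_3])\|_{L^2}\le Ca_3\sqrt{a_1a_2}\,\log^{3/4}(2a_2/a_3).\tag{7}$$

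*Proof of Lemma A5* We start with a *path bound*. In a $b\times b$ array, the cells cut by a comprehensive set lie on one of at most $4^b$ monotone paths of $2b-1$ cells. Suppose that the cells of $t$ such arrays carry independent weights $W$ with $\mathbb Ee^W\le C$. Then the expected maximum weight of a choice of one path in each array is at most $Ctb$. This follows from $\mathbb E\max_iZ_i\le\log\sum_i\mathbb Ee^{Z_i}$.

Fix $b$ and put $\ell=b\log^{3/4}(2b)$. For a symmetric random variable $\zeta$, let $\Gamma(\zeta)$ be the expectation of $M(\cdot,[b]^2)$ for independent copies of $\zeta$. The functional $\Gamma$ is subadditive and positively homogeneous. By Jensen's inequality it does not increase when $\zeta$ is replaced by a conditional expectation.

For $0<p\le1$, let $\theta_p$ equal $\pm1$ with probability $p/2$ each, and zero otherwise. Let $\chi_p$ be the sum of a Poisson($p$) number of fair signs. Apply the matching theorem to a Poisson process of intensity $pb^2$, and use the path bound for the points in cut cells. This gives

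$$\Gamma(\chi_p)\le C\sqrt p\,\ell,\qquad\Gamma(\chi_1)\ge c\ell-Cb.$$

A cell contains exactly one point with probability at least $p/3$, so $\theta_{p/3}$ can be realized as a conditional expectation of $\chi_p$. Hence $\Gamma(\theta_p)\le3\Gamma(\theta_{p/3})\le C\sqrt p\,\ell$. Integrating over the level sets of $|\zeta|$, as in the usual multiplier inequality [11], gives

$$\Gamma(\zeta)\le C\ell\int_0^\infty\mathbb P(|\zeta|>t)^{1/2}\,dt.\tag{8}$$

By (8), we can make $\Gamma(\chi_1\mathbf 1\{|\chi_1|>t_0\})/\ell$ as small as we like by choosing a large constant $t_0$. The remaining part of $\chi_1$ can be realized as a conditional expectation of $t_0\theta_1$. Therefore $\Gamma(\theta_1)\ge c\ell$ for large $b$. The same holds for all $b$, because $\Gamma(\theta_1)\ge1/2$.

Conditioning on the sign gives $\Gamma(\zeta)\ge c\ell\,\mathbb E|\zeta|$. To obtain (6), take $b=a_2$ and let $\zeta$ be the sum of $\alpha-\beta$ over a cell of size $(a_1/a_2)\times1$. Then $\mathbb E|\zeta|\ge c\sqrt{a_1/a_2}$.

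For (7), expose the coordinates of $\xi$ in a box $Q$ one at a time. The martingale differences of $M=M(\xi,Q)$ are bounded by $|\xi(x)|+1$. Hence

$$\mathbb Ee^{\lambda(M-\mathbb EM)}\le e^{C\lambda^2|Q|}\qquad(|\lambda|\le1/2).\tag{9}$$

In particular $\operatorname{Var}M\le C|Q|$, so it suffices to bound the mean in (7).

Let $B$ be a box of dimension $d\in\{2,3\}$ whose sides are powers of two, with shortest side $b$. Split it into $b^d$ congruent cells $Q$ of $v$ points each, and let $\bar\xi$ be the array of cell sums. The cut cells lie on one path in each of $b^{d-2}$ planar layers. By (9) and the path bound,

$$\mathbb EM(\xi,B)\le\mathbb EM(\bar\xi,[b]^d)+Cb^{d-1}\big(\mathbb EM(\xi,Q)+\sqrt v\big).$$

Also, $\bar\xi/(2\sqrt v)$ is tame.

For $d=2$, the first term is at most $C\sqrt v\,\ell$ by (8). The cell $Q$ is an interval, so $\mathbb EM(\xi,Q)\le C\sqrt v$ by Doob's inequality. This proves (7) for $a_3=1$.

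For $d=3$, we have $b=a_3$ and $v=a_1a_2/a_3^2$. The first term is at most $C\sqrt v\,b^2$ by Lemma A2. The case just proved gives $\mathbb EM(\xi,Q)\le C\sqrt v\log^{3/4}(2a_2/a_3)$, and (7) follows. □

*Proof of Theorem 4* Put

$$\psi=\sigma_3\log\frac{2\sigma_1}{\sigma_3}\Big(\log\frac{2\sigma_2}{\sigma_3}\Big)^{5/2}.$$

Note that $\psi\ge c\log(2\sigma_1)$. We must show that $\Lambda(X)\asymp n\psi/(\sigma_1\sigma_2\sigma_3)$.

*Upper bound.* Let $S$ be a three-dimensional grid with sides at most $\sigma_1,\sigma_2,\sigma_3$ and with $N=|S|\ge2$. We first show that $\Lambda(S)\le C\psi$.

Let $\xi$ have independent Laplace coordinates on $S$. Identifying numbers with constant vectors, put

$$\zeta=\xi-\xi(S)/N,\qquad t=\lfloor\xi(S)\rfloor,\qquad\gamma_{\mathbf k}=1+\lfloor v_{\mathbf k}^{-1/2}M_{\mathbf k}(\zeta)\rfloor.$$

We have $M_{\mathbf k}(\zeta)\le M_{\mathbf k}(\xi)+v_{\mathbf k}|\xi(S)|/N$ and $v_{\mathbf k}\le N$. Each $B_{\mathbf k}$ is a comprehensive subset of a box with sides $2^{k_j}$. If $i\le i'$ are the two smallest entries of $\mathbf k$, then (7) gives

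$$\mathbb E\gamma_{\mathbf k}^2\le C2^i(1+i'-i)^{3/2}.$$

Let $K_j=\lfloor\log_2\sigma_j\rfloor$. We have $i'\le K_2$, and at most $3(K_1-i+1)(K_2-i+1)$ vectors $\mathbf k$ have smallest entry $i$. Therefore

$$\mathbb E\Big(\frac{t^2}N+\sum_{\mathbf k}\gamma_{\mathbf k}^2\Big)\le C\sum_{i=0}^{K_3}2^i(K_1-i+1)(K_2-i+1)^{5/2}\le C\psi.$$

With probability at least $1/2$, the quantity inside the expectation is at most $R:=2C\psi$. Since the $\gamma_{\mathbf k}$ are positive integers, this leaves at most $(1+2\sqrt{NR})2^R\le e^{C\psi}$ values of $(t,\gamma)$. Fix one of these values that has probability at least $e^{-C\psi}$.

Take $u$ from Lemma A1 with $b_{\mathbf k}=v_{\mathbf k}^{1/2}\gamma_{\mathbf k}$, and put $w=u-t/N$. This is a deterministic vector with $\|w\|_2^2\le C\psi$. With $\mathcal D$ now denoting the dominance cone of $S$, let

$$E=\{y\in\mathbb R^S:y(S)\in[0,1],\ y-y(S)/N\in\mathcal D\}.$$

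When $(t,\gamma)$ takes the fixed value, Lemma A1 gives $\zeta+u\in\mathcal D$, and so $\xi+w\in E$.

Shifting a Laplace variable by $a$ gives a likelihood ratio with second moment $\frac23e^{|a|}+\frac13e^{-2|a|}\le e^{2a^2}$. By the Cauchy–Schwarz inequality,

$$\mathbb P(\xi\in E)\ge\mathbb P(\xi+w\in E)^2e^{-2\|w\|_2^2}\ge e^{-C\psi}.$$

Given $\xi(S)\in[0,1]$, the density of $\zeta$ is proportional to $\int_0^1e^{-\|\zeta+\theta/N\|_1}d\theta$. This is within a factor $e$ of $e^{-\|\zeta\|_1}$. The argument for (3) therefore gives $\mathbb P(\xi\in E)\le e^2\pi(S)$. Hence $\Lambda(S)\le C\psi$.

By Lemma 2, $\log(1/q(S))\le C\psi$. This also holds when $|S|=1$, since then $q(S)=1/2$.

Now take $\mathcal S$ from Lemma A4 with $d=3$. Dominance on every $S\in\mathcal S$ implies dominance on $X$, so $q(X)\ge\prod_Sq(S)$. Using (2) with $k=0$, and $n\le|\mathcal S|\sigma_1^3$, we get

$$\Lambda(X)\le8\log(2n+1)+C|\mathcal S|\psi\le C|\mathcal S|\psi\le\frac{Cn\psi}{\sigma_1\sigma_2\sigma_3}.$$

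*Lower bound.* By Lemma 2 it suffices to bound $\log(1/q(X))$ from below. Put

- $d=2$ if $n_2\ge4\sigma_3$;
- $d=1$ if $n_2<4\sigma_3$ and $n_1\ge4\sigma_2$;
- $d=0$ otherwise.

Since $\sigma_j^2=n_j^2-1+\sigma_{j+1}^2$, we have $\sigma_j\asymp n_j$ for $j\le d$, and $\sigma_{d+1}\asymp\sigma_3$. If $d=0$, Lemma 3 gives the result.

Suppose that $d\ge1$. Write $X=\prod_{j\le d}[n_j]\times Z$, where $Z$ may be a single point. Let $t=\lceil\sigma_{d+1}\rceil$ and $I_j=\lfloor\log_2(n_j/t)\rfloor$ for $j\le d$. Then $I_j\ge1$ and $I_j\asymp\log(2\sigma_j/\sigma_3)$.

For $\mathbf i\in\prod_j[I_j]$, put $|\mathbf i|=\sum_ji_j$ and $X_{\mathbf i}=\prod_j[2^{i_j}t]\times Z$. With $s=\alpha-\beta$, define

$$\Phi=\sum_{\mathbf i}2^{-|\mathbf i|/2}M(s,X_{\mathbf i}).$$

If $s\in\mathcal D$, then $\Phi=0$.

To bound $\mathbb E\Phi$, split $B=\prod_j(2^{i_j-1}t,2^{i_j}t]$ into congruent cells $Q_{\mathbf c}$, $\mathbf c\in[t]^d$, with sides $2^{i_j-1}$. Define the *height* of the piece $Q_{\mathbf c}\times\{z\}$ to be $c_1+\dots+c_d$ plus the rank of $z$ in $Z$.

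By Chebyshev's inequality, at least two thirds of the points of $Z$ have rank in $(-t/2,t/2)$. Their pieces take at most $3t$ different heights. So some height $\theta$ is taken by at least $ct^{d-1}|Z|$ pieces.

Take the union of $X_{\mathbf i}\setminus(B\times Z)$, all pieces of height less than $\theta$, and an arbitrary comprehensive subset of each piece of height $\theta$. Every such union is comprehensive. The sum of $s$ over its fixed part has mean zero, and the subsets at height $\theta$ can be optimized separately. By (6),

$$\mathbb EM(s,X_{\mathbf i})\ge ct^{d-1}|Z|\,2^{|\mathbf i|/2}\omega_{\mathbf i},$$

where $\omega_{\mathbf i}=1$ if $d=1$, and $\omega_{\mathbf i}=\min\{i_1,i_2\}^{3/4}$ if $d=2$. Hence

$$\mathbb E\Phi\ge ct^{d-1}|Z|\,\omega\prod_jI_j,$$

where $\omega=1$ if $d=1$, and $\omega=I_2^{3/4}$ if $d=2$.

If $\mathbf i$ is the least index with $x\in X_{\mathbf i}$, a bit at $x$ changes $\Phi$ by at most $C2^{-|\mathbf i|/2}$. At most $2^{|\mathbf i|}t^d|Z|$ outcomes have this least index, and outcomes in no $X_{\mathbf i}$ do not affect $\Phi$. So the squared differences sum to at most $Ct^d|Z|\prod_jI_j$. The bounded differences inequality yields

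$$\log\frac1{q(X)}\ge ct^{d-2}|Z|\,\omega^2\prod_jI_j.$$

The right-hand side is $cnI_1/(n_1t)$ for $d=1$, and $cnI_1I_2^{5/2}/(n_1n_2)$ for $d=2$. In both cases it has the order of $n\psi/(\sigma_1\sigma_2\sigma_3)$. □
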